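\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\G{\mathcal G}
\newcommand\HH{\mathcal H}
\newcommand\ve{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\let\le\leqslant
\let\ge\geqslant

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Coherent predictions: for how many experts\\ is the Hilbert space bound tight?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a real random variable $X$ has a given law, the prior, and that $n$ experts report $X_i=\E[X|\mathcal F_i]$. Replacing conditional expectations by arbitrary orthogonal projections gives the Hilbert space bound on $\E[f(X_1,\dots,X_n)]$ for quadratic $f$. We prove that a prior for which this bound is tight for \emph{every} quadratic $f$ of $r(r+1)/2$ predictions has kurtosis at least $3r/(r+2)$, and that this estimate is sharp. This determines the least kurtosis compatible with tightness for $n$ experts, unless $n+1$ is a triangular number. For the law of a coordinate of a uniform point on a sphere in $\R^r$, the bound first fails at $r(r+3)/2$ or $r(r+3)/2+1$ experts, and at the former number if $r=1,2,3,6,22$. In particular, for the uniform prior the bound is tight for all quadratic objectives of eight experts, but not of nine. The lower bounds come from quartic dual certificates built from spherical designs and signed cubature formulas.
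\end{abstract}

\section{Introduction}

By a \emph{prior} we mean a distribution $\nu$ on $\R$ with mean $0$ and variance $1$. Any other non-degenerate law with finite variance is identified with its standardization. We call a vector $(X_1,\dots,X_n)$ \emph{coherent with $\nu$} if, on some probability space, there are $X\sim\nu$ and sigma-algebras $\mathcal F_i$ such that $X_i=\E[X|\mathcal F_i]$.

One thinks of $X_i$ as the forecast of an unknown quantity $X$ made by an expert who knows $\mathcal F_i$. A Bernoulli prior gives the classical coherent distributions. Every prior on $[0,1]$ gives a subclass of them: the $X_i$ are then the conditional probabilities of the event $\{U\le X\}$, with $U$ independent and uniform, and $X$ is the forecast of a better informed expert whose law has been fixed.

The basic problem is to maximize $\E[f(X_1,\dots,X_n)]$ over coherent vectors. For a quadratic form $f(t)=\sum a_{ij}t_it_j$ there is a general estimate, going back to \cite{ABST} and \cite{Cich}. Since $X-X_i$ is orthogonal to $X_i$ in $L_2$,
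\begin{equation}\label{hilbert}
\max \E[f(X_1,\dots,X_n)]\le
\max\Big\{\sum_{i,j=1}^n a_{ij}\langle x_i,x_j\rangle:\ \|x_0\|=1,\ \ x_i\perp x_0-x_i\ \text{ for } 1\le i\le n\Big\},
\end{equation}
where $x_0,\dots,x_n$ are vectors in a Euclidean space. Linear and constant terms in $f$ would only add a constant to the expectation. We say that $\nu$ is \emph{$n$-tight} if \eqref{hilbert} is an equality for every quadratic form in $n$ variables. For such a prior, all quadratic problems with $n$ experts reduce to small semidefinite programs. Every prior is $1$-tight, and an $(n+1)$-tight prior is $n$-tight.

Two opposite cases are understood. \cite{Krav} considered two experts, a Bernoulli prior, and the objectives $\alpha(t_1-t_2)^2+\beta(t_1+t_2)^2$. He showed that for $\alpha>\max(0,2\beta)$ equality requires arithmetic conditions on the parameters. So a Bernoulli prior is not even $2$-tight. The Gaussian prior is $n$-tight for all $n$, because in a Gaussian space projections are conditional expectations; see \cite{BM} and \citet[Lemma~2]{MU}.

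We ask how far the Hilbert space approach reaches between these two cases. Our first theorem is a sharp lower bound on the kurtosis $\kappa(\nu)=\E[X^4]$ of an $n$-tight prior. Put
\[
K(n)=\inf\{\kappa(\nu):\ \nu\text{ is $n$-tight}\}.
\]
Let $\nu_r$ be the law of the first coordinate of a uniform point on the sphere of radius $\sqrt r$ in $\R^r$. Thus $\nu_1$ is the fair coin, and for $r\ge2$ it is the beta law with both parameters $(r-1)/2$. Its kurtosis is $3r/(r+2)$.

\begin{theorem}\label{th_kurt}
If $r$ is a positive integer and $\frac{r(r+1)}2\le n<\frac{r(r+3)}2$, then
\[
K(n)=\frac{3r}{r+2},
\]
and the infimum is attained at $\nu_r$.
\end{theorem}

The theorem covers every $n$ for which $n+1$ is not a triangular number. By monotonicity, $K(n)=3-(3\sqrt2+o(1))/\sqrt n$ along all integers. The second theorem locates, up to one expert, the point where the approach stops working for the extremal priors.

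\begin{theorem}\label{th_threshold}
Let $N_r$ be the least $n$ such that $\nu_r$ is not $n$-tight. For every $r\ge1$,
\[
\frac{r(r+3)}2\le N_r\le\frac{r(r+3)}2+1,
\]
and $N_r=r(r+3)/2$ for $r\in\{1,2,3,6,22\}$. In particular, the uniform prior is $8$-tight and is not $9$-tight.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
$r$ & 1 & 2 & 3 & 4 & 6 & 22\\ \hline
$\nu_r$ & fair coin & arcsine & uniform & semicircle & $\mathrm{Beta}(\frac52,\frac52)$ & $\mathrm{Beta}(\frac{21}2,\frac{21}2)$\\
$N_r$ & 2 & 5 & 9 & 14 or 15 & 27 & 275
\end{tabular}
\caption{The number of experts at which the bound \eqref{hilbert} first fails to be tight.}
\end{table}

The value $N_1=2$ follows from \cite{Krav}. For $r$ outside the list we do not know which of the two candidates is correct.

The upper bound on $K(n)$ is the easy half. The right side of \eqref{hilbert} always has an optimizer of low dimension, and a rotation invariant random vector turns it into a family of conditional expectations. The substance of the theorems is that, up to one expert, nothing does better than this construction, although the sigma-algebras are arbitrary. To show this, we find configurations of vectors for which the identities $\E[X_i^3(X-X_i)]=0$ combine into a lower bound on $\E[X^4]$. The coefficients of the combination may be negative, which lets us work in every dimension with at most one vector more than the minimum.

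A large kurtosis is only a necessary condition. In Section~\ref{sec_finite} we show that no finitely supported prior is $2$-tight. We also show that for the particular objectives of \cite{Krav} the arithmetic conditions disappear when one fair coin is replaced by the sum of two.

\paragraph{Related literature.}
Extremal problems for coherent distributions are studied by \cite{BP}, \cite{ABST} and \cite{CO}, among others. Linear programming duality for them is developed by \cite{ABS} and \cite{Krav}; our certificates use the same principle with cubic multipliers. For one receiver and a vector state, the analogous semidefinite bound is tight for Gaussian priors \citep{Tamura} and for elliptical ones \citep{MS}, but not in general \citep[see][]{SB}. We are not aware of earlier results on how many experts a non-Gaussian continuous prior can accommodate.

We use several classical ingredients: the rank bound of \cite{Barv} and \cite{Pataki}, linearity of regression for spherical laws \citep[see][]{Eaton}, and the tight designs of \cite{DGS}. The vertices and edge midpoints of a simplex, used in Section~\ref{sec_simplex}, are the nodes of the degree five cubature formula of \cite{Mys}.

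\section{Hilbert space approach and tight priors}

In this section we restate tightness as the equality of two convex sets and show that $\nu_r$ is $n$-tight for $n<r(r+3)/2$.

Let $\G_n(\nu)$ be the set of matrices $(\E[X_iX_j])_{i,j=1}^n$ of vectors coherent with $\nu$. Let $\HH_n$ be the set of matrices $(\langle x_i,x_j\rangle)_{i,j=1}^n$ of configurations allowed on the right side of \eqref{hilbert}. Then $\G_n(\nu)\subset\HH_n$. The following two lemmas are proved in Appendices~\ref{app_convex} and~\ref{app_rank}.

\begin{lemma}\label{lem_convex}
The sets $\G_n(\nu)$ and $\HH_n$ are convex and compact. The prior $\nu$ is $n$-tight if and only if $\G_n(\nu)=\HH_n$.
\end{lemma}

\begin{lemma}[\citealp{Barv,Pataki}]\label{lem_rank}
If $x_0,\dots,x_n$ represent an extreme point of $\HH_n$ and span a space of dimension $k$, then $k(k+1)/2\le n+1$.
\end{lemma}

\begin{proposition}\label{prop_tight}
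Let $\nu$ be the law of a coordinate of a random vector $Y\in\R^r$ whose distribution is invariant under orthogonal maps. Then $\nu$ is $n$-tight for all $n<r(r+3)/2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem_convex}, it suffices to show that every extreme point of $\HH_n$ belongs to $\G_n(\nu)$. We have $n+1<(r+1)(r+2)/2$, so by Lemma~\ref{lem_rank} such a point is represented by vectors $x_0,\dots,x_n\in\R^r$. Put $X=\langle Y,x_0\rangle$ and $X_i=\langle Y,x_i\rangle$. Then $X\sim\nu$ and $\E[X_iX_j]=\langle x_i,x_j\rangle$. Since $x_i\perp x_0-x_i$, some orthogonal map fixes $x_i$ and changes the sign of $x_0-x_i$. Hence $(X_i,X-X_i)$ and $(X_i,X_i-X)$ have the same law, and $\E[X|X_i]=X_i$.
\end{proof}

\begin{corollary}
Every symmetric unimodal prior is $8$-tight.
\end{corollary}

\begin{proof}
Such a law is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$. The uniform law on $[-a,a]$ is a marginal of the uniform law on the sphere of radius $a$ in $\R^3$. So Proposition~\ref{prop_tight} applies with $r=3$.
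\end{proof}

\section{Duality approach and lower bounds}

We now work with polynomials on a Euclidean space $\R^d$, whose generic point is denoted by $y$. Linear forms carry the dual inner product, and $x$ is a fixed linear form of norm one, which will play the role of $X$. Products such as $u^3v$ are products of polynomials.

A pair $(u,v)$ of linear forms is \emph{admissible} if $\langle u,v\rangle=0$ and $u-v=cx$ for some $c\ne0$. An \emph{$n$-certificate} is a quartic form
\begin{equation}\label{certificate}
\sum_{i=1}^n w_i\,u_i^3v_i,\qquad w_i\in\R,\quad (u_i,v_i)\text{ admissible},
\end{equation}
or a coefficientwise limit of such forms with the same $n$.

\begin{lemma}\label{lem_dual}
Let $P$ be an $n$-certificate, $Q$ a positive definite quadratic form, and $\lambda>0$. If $P\ge 3Q^2-\lambda x^4$ on $\R^d$, then $K(n)\ge 3(\tr Q)^2/\lambda$.
\end{lemma}

\begin{proof}
Let $\nu$ be $n$-tight. We may assume that $\kappa(\nu)<\infty$. Fix $\ve\in(0,3)$. Since $Q$ is positive on the unit sphere, there is a form $P'$ of type \eqref{certificate} with $P'\ge(3-\ve)Q^2-\lambda x^4$. For its pairs, write $u_i-v_i=c_ix$ and put $x_i=u_i/c_i$. Then $x-x_i=-v_i/c_i$ is orthogonal to $x_i$, so the Gram matrix of $x_1,\dots,x_n$ lies in $\HH_n$. By Lemma~\ref{lem_convex}, it is realized by predictions $X_i$ of some $X\sim\nu$. We also have $\E[XX_i]=\E[X_i^2]=\langle x,x_i\rangle$ and $\E[X^2]=\|x\|^2$.

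Therefore $x\mapsto X$, $x_i\mapsto X_i$ extends to a linear isometry from the span of these forms into $L_2$. Extend it to all linear forms by sending an orthonormal basis of the complement to new independent random signs. The images of the coordinate forms make up a random vector $Y$ with finite fourth moments such that
\[
\E[YY^{\top}]=I,\qquad x(Y)=X,\qquad x_i(Y)=X_i.
\]
Since $X_i$ is a conditional expectation of $X$, we have $\E[u_i(Y)^3v_i(Y)]=-c_i^4\,\E[X_i^3(X-X_i)]=0$. By the Cauchy--Schwarz inequality,
\[
0=\E[P'(Y)]\ge(3-\ve)\,\E[Q(Y)^2]-\lambda\kappa(\nu)\ge(3-\ve)(\tr Q)^2-\lambda\kappa(\nu).
\]
Let $\ve\to0$.
\end{proof}

In particular, $K(n)\ge 3r/(r+2)$ as soon as the form
\[
P_r=3\|y\|^4-r(r+2)x^4\qquad\text{on }\R^r
\]
is an $n$-certificate. We assemble $P_r$ from the following terms. If $\xi\perp x$ and $s\neq0$, then the pair $(\xi+sx,\ \xi-\|\xi\|^2x/s)$ is admissible, and its product $u^3v$ equals
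\begin{equation}\label{block}
T_s(\xi)=\xi^4+\Big(3s-\frac{\|\xi\|^2}{s}\Big)x\xi^3+3\big(s^2-\|\xi\|^2\big)x^2\xi^2+s\big(s^2-3\|\xi\|^2\big)x^3\xi-s^2\|\xi\|^2x^4 .
\end{equation}

\subsection{Lower bound from spherical designs}

A finite set $D$ of unit vectors in $\R^k$ is a \emph{spherical $4$-design} if every polynomial of degree at most four has the same average over $D$ as over the unit sphere. Such designs with exactly $k(k+3)/2$ points exist for $k=1,2,6,22$. They are $\{\pm1\}$, the regular pentagon, and configurations of $27$ and $275$ points \citep{DGS}.

\begin{proposition}\label{prop_design}
If $\R^k$ contains a spherical $4$-design with $n$ points, then $P_{k+1}$ is an $n$-certificate. Hence $K(n)\ge 3(k+1)/(k+3)$.
\end{proposition}

\begin{proof}
Write $y=(x,z)\in\R\times\R^k$. The averages of $\langle b,z\rangle^j$ over $b\in D$ for $j=1,2,3,4$ are
\[
0,\qquad \frac{\|z\|^2}{k},\qquad 0,\qquad \frac{3\|z\|^4}{k(k+2)}.
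\]
Take $s^2=(k+4)/(k+2)$. By \eqref{block},
\[
\frac{k(k+2)}{n}\sum_{b\in D}T_s(\langle b,z\rangle)=3\|z\|^4+6x^2\|z\|^2-k(k+4)x^4=P_{k+1}.\qedhere
\]
\end{proof}

\subsection{Lower bound in every dimension}\label{sec_simplex}

Designs this small do not exist in most dimensions. Instead, we use two groups of experts, indexed by the vertices and the edges of a simplex. The groups have different precision, and in high dimensions their weights have opposite signs.

\begin{proposition}\label{prop_simplex}
For $r\ge4$ and $n=r(r+1)/2$, the form $P_r$ is an $n$-certificate. Hence $K(n)\ge3r/(r+2)$.
\end{proposition}

\begin{proof}
Identify $\R^r$ with the space of pairs $y=(x,z)$, where $x\in\R$, $z\in\R^r$ and $\sum z_i=0$. Put $p_j=\sum_i z_i^j$, so that $\|y\|^2=x^2+p_2$. On this space the forms $z_i+z_j$, $i\ne j$, and $z_i$ have squared norms
\[
a=\frac{2(r-2)}r\qquad\text{and}\qquad b=\frac{r-1}r .
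\]
Expanding $\sum_{i<j}(z_i+z_j)^m=\frac12\sum_{i,j}(z_i+z_j)^m-2^{m-1}p_m$ and using $p_1=0$, we find that for $m=1,2,3,4$ this sum equals
\[
0,\qquad (r-2)p_2,\qquad (r-4)p_3,\qquad (r-8)p_4+3p_2^2.
\]
Let $E_s=\sum_{i<j}T_s(z_i+z_j)$ and $V_t=\sum_iT_t(z_i)$. Together they involve $\binom r2+r=n$ admissible pairs. By \eqref{block},
\begin{align*}
E_s&=3p_2^2+(r-8)p_4+(r-4)\Big(3s-\frac as\Big)xp_3+3(r-2)(s^2-a)x^2p_2-(r-1)(r-2)s^2x^4,\\
V_t&=p_4+\Big(3t-\frac bt\Big)xp_3+3(t^2-b)x^2p_2-(r-1)t^2x^4 .
\end{align*}
Since $(r-2)a+(8-r)b=r+1$, we get
\begin{equation}\label{combination}
E_s+(8-r)V_t=3p_2^2+\Phi\,xp_3+3(\Psi-r-1)x^2p_2-(r-1)\Psi x^4,
\end{equation}
where
\[
\Phi=(r-4)\Big(3s-\frac as\Big)+(8-r)\Big(3t-\frac bt\Big),\qquad \Psi=(r-2)s^2+(8-r)t^2 .
\]
If $\Psi=r+3$, the right side of \eqref{combination} is $P_r+\Phi\,xp_3$. For $r\ne8$ we show that $\Phi$ vanishes at some point of the conic $\Psi=r+3$ with $s>0>t$.
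\begin{itemize}
\item For $r=4$, take $s=\sqrt3$ and $t=-1/2$.
\item For $r=5,6,7$, the conic is an ellipse. Along its arc $s>0>t$ we have $\Phi\to-\infty$ as $s\to0$, and $\Phi\to+\infty$ as $t\to0$.
\item For $r\ge9$, the conic is a hyperbola, and its arc $s>0>t$ is parametrized by $t\in(-\infty,0)$. As $t\to0$, the coordinate $s$ has a positive limit and $\Phi\to-\infty$. As $t\to-\infty$, we have $s\to+\infty$ and $\Phi\to+\infty$.
\end{itemize}
In the last two cases the zero exists by continuity.

For $r=8$, take $s^2=11/6$. Then $\Psi=11$ and $E_s=P_8+\Phi\,xp_3$, where $\Phi$ does not depend on $t$. As $t\to0$ we have $tV_t\to-b\,xp_3$. Hence $E_s+(\Phi t/b)V_t\to P_8$, and $P_8$ is an $n$-certificate as well.
\end{proof}

\begin{remark}
Whenever $P_r$ is an exact sum \eqref{certificate}, as it is above except for the limit at $r=8$, one can name an objective on which \eqref{hilbert} fails. Let $L\subset\R^{n+1}$ be the image of $y\mapsto(x,u_1/c_1,\dots,u_n/c_n)$. In the quadratic form $-\mathrm{dist}((t_0,\dots,t_n),L)^2$ replace $t_0^2$ by $1$ and $t_0t_i$ by $t_i^2$, and call the result $f$. This replacement does not change expectations, and the Hilbert space bound for $f$ is $0$.

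If the bound is attained, then $(X,X_1,\dots,X_n)$ is almost surely the image of a random vector $Y$. Applying the Laplacian to $\sum w_iu_i^3v_i=P_r$ gives
\[
\sum w_i\|u_i\|^2u_iv_i=2(r+2)\big(\|y\|^2-rx^2\big),
\]
so $\E\|Y\|^2=r$. As in Lemma~\ref{lem_dual}, it follows that $\kappa(\nu)\ge3r/(r+2)$. Thus this single $f$ makes \eqref{hilbert} strict for all priors of smaller kurtosis. For the design $\{\pm1\}$ it is, up to scaling and a constant, $5(t_1-t_2)^2+(t_1+t_2)^2$.
\end{remark}

\subsection{Lower bound for nine experts}

For the uniform prior, whose kurtosis is $9/5$, Proposition~\ref{prop_simplex} needs ten experts. We save one by taking $Q$ different from $\|y\|^2$. The configuration consists of two squares, turned by $45^\circ$ relative to each other, and one more point.

\begin{proposition}\label{prop_nine}
We have $K(9)>1.89$.
\end{proposition}

\begin{proof}
Take mutually orthogonal linear forms $x,h,\zeta_1,\zeta_2$ on $\R^4$ with squared norms $1,23,52,52$, and put $\rho=\zeta_1^2+\zeta_2^2$. For $\ve>0$ define
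\begin{align*}
A&=\ve(52x+40h), & B&=h+15x, & C&=h+x,\\
A'&=A-\frac{52+\|A\|^2}{52\ve}\,x, & B'&=h-5x, & C'&=h-23x .
\end{align*}
Then $\langle A,A'\rangle=\langle B,B'\rangle=-52$ and $\langle C,C'\rangle=0$. Hence the following nine pairs are admissible:
\begin{itemize}
\item $(\zeta+A,\ \zeta+A')$ for the four forms $\zeta=\pm\zeta_1,\pm\zeta_2$;
\item $(\zeta+B,\ \zeta+B')$ for the four forms $\zeta=(\pm\zeta_1\pm\zeta_2)/\sqrt2$;
\item $(C,C')$.
\end{itemize}
Give weight $8$ to the last pair and weight $1$ to the others. Within each square the odd powers of $\zeta$ cancel and $\sum\zeta^2=2\rho$. The sum of $\zeta^4$ over both squares is $3\rho^2$. So the form \eqref{certificate} equals
\[
3\rho^2+6\rho\big(A(A+A')+B(B+B')\big)+4A^3A'+4B^3B'+8C^3C'.
\]
As $\ve\to0$, we have $A\to0$ and $AA'\to-52x^2-40hx$, and so $A^3A'\to0$. Moreover, $B(B+B')=2h^2+40hx+150x^2$. With $q=2h^2+98x^2$, we obtain in the limit the $9$-certificate
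\[
P=3(\rho+q)^2+4B^3B'+8C^3C'-3q^2 .
\]
The last three terms expand as
\begin{align*}
4B^3B'&=4h^4+160h^3x+1800h^2x^2-67500x^4,\\
8C^3C'&=8h^4-160h^3x-528h^2x^2-544hx^3-184x^4,\\
3q^2&=12h^4+1176h^2x^2+28812x^4 .
\end{align*}
Therefore
\[
P=3(\rho+q)^2+x^2\big(96h^2-544hx+771x^2\big)-97267x^4 .
\]
The middle term is nonnegative, since $544^2=295936<296064=4\cdot96\cdot771$. The form $Q=\rho+q$ is positive definite, with trace $104+46+98=248$. Lemma~\ref{lem_dual} gives
\[
K(9)\ge\frac{3\cdot248^2}{97267}=\frac{184512}{97267}>1.89.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{th_kurt} and~\ref{th_threshold}}

\begin{proof}[Proof of Theorem~\ref{th_kurt}]
By Proposition~\ref{prop_tight}, the prior $\nu_r$ is $n$-tight, so $K(n)\le3r/(r+2)$. For the converse, recall that $K$ is nondecreasing. For $r=1$ the claim is $\E[X^4]\ge1$. For $r=2,3$, Proposition~\ref{prop_design} with $k=1,2$ gives $K(2)\ge3/2$ and $K(5)\ge9/5$. For $r\ge4$, apply Proposition~\ref{prop_simplex}.
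\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_threshold}]
Put $m=r(r+3)/2$. Proposition~\ref{prop_tight} gives $N_r\ge m$. Since $m+1=(r+1)(r+2)/2$, Theorem~\ref{th_kurt} gives
\[
K(m+1)=\frac{3(r+1)}{r+3}>\frac{3r}{r+2}=\kappa(\nu_r),
\]
so $N_r\le m+1$. For $r=1,2,6,22$, Proposition~\ref{prop_design} with $k=r$ gives $K(m)\ge3(r+1)/(r+3)$. For $r=3$, Proposition~\ref{prop_nine} gives $K(m)>9/5$. In all five cases $K(m)>\kappa(\nu_r)$, so $N_r=m$.
\end{proof}

\section{Priors with finitely many values}\label{sec_finite}

Finally, we return to two experts and ask what happens to the Bernoulli obstruction when $X$ takes a few more values.

\begin{proposition}
\begin{enumerate}
\item No prior with finite support is $2$-tight.
\item If the prior is the law of the sum of two independent fair coins, then \eqref{hilbert} is an equality for $f=\alpha(t_1-t_2)^2+\beta(t_1+t_2)^2$ and all real $\alpha,\beta$.
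\end{enumerate}
\end{proposition}

\begin{proof}
1. Suppose that $|X|\le M$ and that distinct values of $X$ differ by more than $6\ve M$, where $\ve>0$. Consider $x_0=(1,0)$, $x_1=(1,\ve)/(1+\ve^2)$ and $x_2=(1,1)/2$. Predictions with the same Gram matrix satisfy the same linear relation, namely $(1+\ve^2)X_1=X+\ve(2X_2-X)$. As $|2X_2-X|\le3M$, the variable $X_1$ determines $X$. So $X_1=X$, which contradicts $\E[X_1^2]=1/(1+\ve^2)$.

2. By \citet[Lemma~2.2]{Krav}, the right side of \eqref{hilbert} is $\alpha^2/(\alpha-\beta)$ if $\alpha>\max(0,2\beta)$, and $\max(0,4\beta,\alpha+\beta)$ otherwise. The latter value is attained with $X_i\in\{0,X\}$.

In the former case put $a=\alpha/(\alpha-\beta)\in(0,2)$. If $X_1+X_2=aX$, then $\E[X_1^2+X_2^2]=a$, and hence $\E[f]=\alpha(2a-a^2)+\beta a^2=\alpha^2/(\alpha-\beta)$. This relation is scale invariant, so it suffices to realize it for $X$ equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

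We use one step of a lazy Ehrenfest urn. Let $m=\lfloor2/a\rfloor$ and $q=ma/2\in(\frac12,1]$. Let $W$ be the sum of $m$ independent variables uniform on $\{\pm\frac12\}$. To obtain $W'$, change the sign of one uniformly chosen summand with probability $q$, and do nothing otherwise. The pair $(W,W')$ is exchangeable and $\E[W-W'|W]=2qW/m=aW$. Let $S$ be an independent Bernoulli variable with mean $1/(2q)$. Then $X=S(W-W')$ has the required law, and the predictions
\[
X_1=\E[X|S,W]=aSW,\qquad X_2=\E[X|S,W']=-aSW'
\]
add up to $aX$.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem_convex}}\label{app_convex}

\begin{proof}
The set $\HH_n$ is a linear image of the set of positive semidefinite matrices $(G_{ij})_{i,j=0}^n$ with $G_{00}=1$ and $G_{ii}=G_{0i}$. This set is closed and convex. It is bounded because $G_{ii}^2=G_{0i}^2\le G_{ii}$.

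Let $\mathcal M$ be the set of joint laws of $(X,X_1,\dots,X_n)$, where $X\sim\nu$ and the $X_i$ are conditional expectations of $X$. A probability measure $\mu$ on $\R^{n+1}$ with finite second moments belongs to $\mathcal M$ if and only if $t_0$ has law $\nu$ and
\begin{equation}\label{calibration}
\int(t_0-t_i)g(t_i)\,d\mu=0
\end{equation}
for all $i$ and all bounded continuous $g$. So $\mathcal M$ is convex. By Jensen's inequality,
\[
\int(t_i^2-c)_+\,d\mu\le\int(t^2-c)_+\,d\nu(t)\qquad\text{for all }c>0,\ \mu\in\mathcal M.
\]
Hence $\|t\|^2$ is uniformly integrable over $\mathcal M$. It follows that every sequence in $\mathcal M$ has a weakly convergent subsequence, along which the second moments converge and \eqref{calibration} passes to the limit. Thus $\G_n(\nu)$ is convex and compact.

The two sides of \eqref{hilbert} are the support functions of $\G_n(\nu)$ and $\HH_n$. Two compact convex sets have the same support function if and only if they coincide.
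\end{proof}

\subsection{Proof of Lemma~\ref{lem_rank}}\label{app_rank}

\begin{proof}
We repeat the standard argument. Let $x_0,\dots,x_n$ span $\R^k$, and suppose that $k(k+1)/2>n+1$. Then some nonzero symmetric $k\times k$ matrix $B$ satisfies the $n+1$ linear equations
\[
\langle Bx_0,x_0\rangle=0,\qquad\langle Bx_i,x_0-x_i\rangle=0\quad(1\le i\le n).
\]
For small $\ve>0$, the configurations $(I\pm\ve B)^{1/2}x_i$ define two points of $\HH_n$ whose midpoint is the given one. If they were equal, then $\langle Bx_i,x_j\rangle=0$ for $i,j\ge1$. By the equations above, the same would hold for all $i,j\ge0$, forcing $B=0$. So the given point is not extreme.
\end{proof}

\end{document}
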